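# Multi-Objective Hard Thresholding without Integer Programming: Complexity, Exchange Conditions and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the hard thresholding step for problems with $n$ variables, $m$ objectives and a cardinality constraint. With one objective the step amounts to sorting, whereas with several it has been computed by mixed-integer programming. We ask whether this is necessary. The associated optimality condition, $L$-stationarity, turns out to be coNP-complete to check already for $m=2$. However, if $L$ may vary by a factor $1+\varepsilon$, the step reduces to $(n/\varepsilon)^{O(m)}$ convex quadratic programs. Under the Exponential Time Hypothesis, the exponent must grow linearly in $m$. We also determine the power of local search: exchanges of $k\ge m$ indices certify $L$-stationarity up to the sharp factor $\sqrt{k/(k-m+1)}$, while fewer than $m$ exchanges give no finite factor. Finally, we derive a single-point method and a front method that have $L$-stationarity guarantees and solve no integer programs.

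**MSC:** 90C26 · 90C29 · 90C46 · 90C60

## 1 Introduction

Descent methods for multi-objective optimization (MOO) usually replace the gradient step with a convex min-max subproblem [1]. Passing from one objective to several therefore leaves the iteration tractable.

Cardinality constraints alone do not make the iteration expensive either. Each step of *Iterative Hard Thresholding* just selects the largest entries of a vector. Beck and Eldar [2] showed that its limit points satisfy a condition called $L$-stationarity, which can be checked by inspection. They also proved that this condition follows from optimality with respect to single exchanges of indices. Larger neighborhoods were later considered in [3], and swaps in the presence of further constraints in [4].

The combination of the two settings was studied by Lapucci [5]; second-order conditions can be found in [6]. Lapucci and Mansueto [7] extended $L$-stationarity to MOO and introduced *Multi-Objective Iterative Hard Thresholding* (`MOIHT`). Their method solves a mixed-integer quadratic program to global optimality at every iteration. Their front method, `SFSD`, keeps the supports fixed after initialization and is only guaranteed to reach a weaker condition. To our knowledge, it has not been asked whether integer programming is inherent in multi-objective $L$-stationarity.

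In this paper, we answer this question in three parts.

- **The exact step is hard.** Checking $L$-stationarity is coNP-complete for two objectives (Proposition 1).
- **Any slack in $L$ makes it tractable for fixed $m$.** The step admits a fully polynomial approximation scheme with respect to $L$ (Corollary 2), whose exponent is of optimal order under the Exponential Time Hypothesis (Proposition 2). Since `MOIHT` already takes $L$ strictly above the Lipschitz constants, its stationarity guarantee is retained in full.
- **Exchanges obey a square-root law.** Searching over $k\ge m$ exchanges loses a factor $\sqrt{k/(k-m+1)}$ in $L$, and no smaller factor is valid (Proposition 3 and Example 1).

The last factor is the square root of the ratio known for subset selection in experimental design [8]. Its proof builds on volume sampling, that is, averaging over subsets with determinantal weights [8, 9]. Here we sample the entering and leaving indices jointly. The approximation scheme combines rounded dynamic programming [10] with maximum-volume bases, also known as barycentric spanners [11].

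Section 2 fixes the setting. Section 3 contains the lower bounds and the exchange conditions. In Section 4, we present the approximation scheme and the two algorithms. Section 5 concludes.

## 2 Preliminaries

We deal with the problem
$$\min_{x\in\Omega}\ F(x)=(f_1(x),\dots,f_m(x))^\top,\qquad \Omega=\{x\in\mathbb R^n\mid \|x\|_0\le s\},$$
where $F$ is continuously differentiable, $m\ge2$ and $1\le s<n$. Convexity is not assumed. For $L>0$, let
$$Q_L(x,d)=\max_{j}\nabla f_j(x)^\top d+\frac L2\|d\|^2,\qquad \theta_L(x)=\min_{d:\ x+d\in\Omega}Q_L(x,d).\tag{1}$$
For $x\in\Omega$, the value $\theta_L(x)$ is nonpositive and nondecreasing in $L$.

**Definition 1** ([7]). A point $x\in\Omega$ is *$L$-stationary* if $\theta_L(x)=0$.

`MOIHT` moves from $x$ to $x+d$, where $d$ solves (1). Its analysis rests on two assumptions.

**Assumption 1.** All the gradients $\nabla f_j$ are Lipschitz continuous with constant $\bar L>0$.

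**Assumption 2.** The set $\{x\in\Omega\mid F(x)\le z\}$ is bounded for every $z\in\mathbb R^m$.

Let $G(x)$ be the Jacobian of $F$. Under Assumption 1, the descent lemma gives
$$F(x+d)\le U_L(x,d):=F(x)+G(x)d+\frac L2\|d\|^2\mathbf 1_m\qquad\text{for all } L\ge\bar L.\tag{2}$$
Consequently, weakly Pareto optimal points are $L$-stationary for all $L\ge\bar L$.

If the support of $x+d$ is confined to a given set, (1) is a convex quadratic program in epigraph form. For rational data, such programs can be solved exactly in polynomial time [12].

**Additional notation:** Vector inequalities are componentwise and $\|\cdot\|$ is the Euclidean norm. We write $S_1(x)$ for the support of $x$ and $\bar J$ for the complement of an index set $J$. The family $\mathcal J(x)$ consists of the *super support sets* of $x$, that is, the sets $J\supseteq S_1(x)$ with $|J|=s$.

## 3 Optimality Conditions

### 3.1 The Cost of Checking $L$-Stationarity

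The value $\theta_L(x)$ depends on $F$ only through the gradients at $x$. Any vectors $g_1,\dots,g_m$ are the gradients at $x$ of
$$f_j(z)=g_j^\top(z-x)+\frac{\bar L}{2}\|z-x\|^2,\tag{3}$$
and these functions satisfy Assumptions 1 and 2. Hence the next two results hold for perfectly conditioned quadratics, whatever the ratio $L/\bar L$.

**Proposition 1.** *For $m=2$ and rational data, deciding whether $x$ is $L$-stationary is coNP-complete.*

*Proof.* A support on which (1) has a negative value certifies non-stationarity, so the problem is in coNP.

It is NP-complete to decide whether nonzero integers $\beta_1,\dots,\beta_s$ have a nonempty subset with zero sum. Given such integers, let $n=2s$, $L=1$, $B=\|\beta\|^2$, $\xi=1-1/(2sB)$ and
$$x=(\mathbf 0_s,\xi\mathbf 1_s),\qquad g_{1}=(-\mathbf 1_s+\beta,\mathbf 0_s),\qquad g_{2}=(-\mathbf 1_s-\beta,\mathbf 0_s).$$

Suppose that $A\ne\emptyset$ has zero sum. Let $d$ equal $1$ on $A$, $-\xi$ on $|A|$ of the last $s$ indices, and $0$ elsewhere. Then $x+d\in\Omega$ and $Q_1(x,d)=|A|(\xi^2-1)/2<0$.

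Suppose instead that no such set exists. Let $x+d\in\Omega$ and $A=S_1(d)\cap\{1,\dots,s\}$. If $A=\emptyset$, then $Q_1(x,d)\ge0$. Otherwise, at least $|A|$ of the last $s$ entries of $d$ equal $-\xi$. Thus, for all $\lambda\in[-1,1]$,
$$Q_1(x,d)\ge-\sum_{i\in A}(1+\lambda\beta_i)d_i+\frac12\|d\|^2\ge\frac12\Big(\xi^2|A|-\sum_{i\in A}(1+\lambda\beta_i)^2\Big).$$
Take $|\lambda|=1/B$, with sign opposite to that of the nonzero integer $\sum_{i\in A}\beta_i$. The last sum is then at most $|A|-1/B\le\xi^2|A|$. Hence $\theta_1(x)=0$. ∎

In particular, $\theta_L(x)$ cannot be approximated within any multiplicative factor in polynomial time unless P = NP. This suggests relaxing $L$ instead. The next result limits what any such relaxation can achieve.

We use a standard consequence of the Exponential Time Hypothesis (ETH): for some $\delta_0\in(0,1]$, Subset Sum with $N$ integers of $O(N)$ bits cannot be solved in time $O(2^{\delta_0N})$. It follows from the sparsification lemma [13] and the usual reduction from 3-SAT. Our construction follows the $k$-SUM approach to lower bounds in [14, 15].

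**Proposition 2.** *Consider the task of distinguishing points that are $L$-stationary for every $L>0$ from points that are $L$-stationary for no $L>0$.*

1. *The task is NP-hard if $m$ is part of the input.*
2. *Under ETH, there is $\delta>0$ such that, for every fixed $m\ge1/\delta$, it cannot be solved in time $O(I^{\delta m})$, where $I$ is the input size.*

*Proof.* Split a Subset Sum instance into $p$ nearly equal groups and list the subset sums of each group. Subtract the target from every entry of the first list. The instance is solvable if and only if one can select an entry from each list so that the total is zero.

Let $W\ge1$ bound the absolute values of the entries. Introduce a variable $d_0$ and a variable $d_i$ for each entry $\beta_i$, and impose
$$\Big|\sum_{i\in\text{list}}d_i-d_0\Big|<\frac{d_0}{2pW}\quad\text{for each list},\qquad \Big|\sum_i\beta_id_i\Big|<\frac{d_0}2 .$$
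These are $2p+2$ inequalities of the form $g_j^\top d<0$. Set $x=\mathbf 0_n$ and $s=p+1$.

A selection with zero total gives a binary solution $d\in\Omega$. Conversely, any solution $d\in\Omega$ can be scaled to have $d_0=1$. It then has exactly one nonzero variable in each list, and that variable is within $1/(2pW)$ of $1$. The selected integers have a sum of absolute value less than $1$, so their sum is zero.

If a solution exists, its small multiples show that $\theta_L(x)<0$ for all $L$. Otherwise, $\theta_L(x)=0$ for all $L$. Taking $p=N$ proves Point 1.

For Point 2, let $\delta=\delta_0/6$ and $p=\lfloor (m-2)/2\rfloor\ge m/5$, repeating an objective if necessary. The construction has size and cost at most $2^{5N/m}\mathrm{poly}(N)$. An $O(I^{\delta m})$ algorithm would therefore solve Subset Sum in time $2^{5\delta N}\mathrm{poly}(N)$, contradicting ETH. ∎

### 3.2 Exchange Conditions

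A natural way to simplify (1) is to limit the number of indices that enter the support.

**Definition 2.** For $x\in\Omega$, $J\in\mathcal J(x)$ and an integer $k\ge0$, let
$$\theta_L^k(x,J)=\min\{Q_L(x,d)\mid x+d\in\Omega,\ \|d_{\bar J}\|_0\le k\}.$$

The condition $\theta_L^k(x,J)=0$ is the multi-objective Lu–Zhang condition of [5] on $J$ when $k=0$, and it is $L$-stationarity when $k\ge s$. To analyze the intermediate cases, we set
$$r=m-1,\qquad C=C_k=\sqrt{\frac{k}{k-r}}\qquad(k\ge m).$$
We need two lemmas. The first one selects how many exchanges to make.

**Lemma 1.** *Let $1\le r<k<a$ be integers and $N=a-r$. For $\ell\in(r,a)$ and $\nu\in[0,N]$, define*
$$h_\ell(\nu)=(C-1)\nu+C\sqrt{\nu(N-\nu)(a-\ell)/\ell}-(a-\ell).$$
*There is an integer $\ell$ with $r<\ell\le k$ such that $h_\ell(\nu)\ge0$ whenever $\ell-r\le\nu\le\min\{\ell-1,N\}$.*

*Proof.* See Appendix A. ∎

The second lemma extracts a small exchange from a large one while preserving $r$ linear equations.

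**Lemma 2.** *Let $1\le r<k<a$ be integers, $D$ and $A$ disjoint sets of $a$ indices each, and $H\subseteq\mathbb R^{D\cup A}$ a subspace of codimension $r$. Let $c,d\in H$ satisfy $\Gamma:=C\|d\|^2-2c^\top d<0$, and put $\psi(w)=\|w\|^2-2c^\top w$.*

*Call $w\in H$ admissible if, for some integer $0\le\ell\le k$, we have $\|w_A\|_0\le\ell$ and $w_i=d_i$ for at least $\ell$ indices $i\in D$. Then some admissible $w$ satisfies*
$$\psi(w)\le\frac{\Gamma}{(r+1)a}.$$

*Proof.* **Step 1: diagonalization.** Let $N=a-r$. Choose an orthonormal basis $e^1,\dots,e^{a+N}$ of $H$ that diagonalizes the form $w\mapsto\|w_D\|^2$, with eigenvalues $\sigma_i\in[0,1]$. The vectors of $H$ supported on $D$ form a space of dimension at least $N$, and so do those supported on $A$. Thus at least $N$ eigenvalues equal $1$ and at least $N$ equal $0$. Write
$$d=\sum_i\xi_ie^i,\qquad c=\sum_i\eta_ie^i,\qquad \Gamma_i=C\xi_i^2-2\xi_i\eta_i,\qquad \beta=\sum_{i:\,\sigma_i=1}\eta_i^2 .$$
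The vector $w^0=\sum_{\sigma_i=1}\eta_ie^i$ is admissible with $\ell=0$, and $\psi(w^0)=-\beta$. It suffices to find an admissible $w$ with
$$\psi(w)\le\Gamma/a+r\beta.\tag{4}$$
Indeed, (4) gives $\psi(w)+r\psi(w^0)\le\Gamma/a$, so one of $w$ and $w^0$ satisfies the claim.

**Step 2: generating polynomials.** For $u,v\ge0$, let $\lambda_i=1+\sigma_iu+(1-\sigma_i)v$ and
$$\chi_i(u,v)=\min_{\omega\in\mathbb R}\big\{\omega^2-2\eta_i\omega+\sigma_iu(\omega-\xi_i)^2+(1-\sigma_i)v\omega^2\big\}.\tag{5}$$
Direct minimization gives $\chi_i=\mu_i/\lambda_i$, where
$$\mu_i=-\eta_i^2+\sigma_i(\xi_i^2-2\xi_i\eta_i)u+\sigma_i(1-\sigma_i)\xi_i^2uv .$$

Let $E$ be the matrix with columns $e^i$, and put $P=EE^\top$, $\bar d=(d_D,\mathbf 0_A)$ and $y=\bar d-c$. For $Z\subseteq D\cup A$, define
$$\delta_Z=\det P_{ZZ},\qquad \Delta_Z=\det(P+yy^\top)_{ZZ}-(1+\|c\|^2)\delta_Z .$$
If $\delta_Z=0$, then $\Delta_Z\ge0$. If $\delta_Z>0$, the minimum-norm formula applied to $w-c$ gives
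$$\frac{\Delta_Z}{\delta_Z}=y_Z^\top P_{ZZ}^{-1}y_Z-\|c\|^2=\min\{\psi(w)\mid w\in H,\ w_Z=\bar d_Z\}.\tag{6}$$

Let $W$ be diagonal, with entries $u$ on $D$ and $v$ on $A$. By Sylvester's identity,
$$\det(I+WP)=\det(I+E^\top WE)=\prod_i\lambda_i=:\Phi.$$
The same identity and a Schur complement give
$$\begin{aligned}\det\big(I+W(P+yy^\top)\big)&=\Phi\Big(1+\min_{w'\in H}\big\{\|w'\|^2+(w'-y)^\top W(w'-y)\big\}\Big)\\&=\Phi\Big(1+\|c\|^2+\sum_i\chi_i\Big),\end{aligned}$$
where we substituted $w'=w-c$. Expanding in principal minors, we obtain
$$\sum_Z\delta_Z\,u^{|Z\cap D|}v^{|Z\cap A|}=\Phi,\qquad \sum_Z\Delta_Z\,u^{|Z\cap D|}v^{|Z\cap A|}=\sum_i\mu_i\frac{\Phi}{\lambda_i}.\tag{7}$$

**Step 3: a bound on one coefficient.** Take $\ell$ from Lemma 1 and put $b=a-\ell$, so that $1\le b<N$. Let $\rho\ge N$ be the number of positive $\sigma_i$, and let $\ell'=\min\{\ell,\rho\}$. We denote by $[\,\cdot\,]$ the coefficient of $u^{\ell'}v^b$.

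With $X=1+u$ and $Y=1+v$, we have $\lambda_i=\sigma_iX+(1-\sigma_i)Y$. Hence
$$\Phi=\sum_{q=N}^{a}\pi_qX^{a+N-q}Y^q,\qquad\pi_q\ge0 .$$
The monomial of degree $\rho$ in $X$ occurs, so $[\Phi]>0$. For $q\ge b$, put $t_q=\min\{1,C(q-b)/q\}$. This sequence is nondecreasing, and $t_q\ge1/a$ for $N\le q\le a$.

We claim that, for every $i$ and every monomial $R=X^pY^q$ occurring in $\Phi/\lambda_i$,
$$[\mu_iR]\le\big(\sigma_it_q[XR]+(1-\sigma_i)t_{q+1}[YR]\big)\Gamma_i+r\eta_i^2[\lambda_iR]\,\mathbf 1_{\{\sigma_i=1\}}.\tag{8}$$

Note that $q\ge N-1\ge b$. If $p+1<\ell'$, both sides of (8) vanish. Otherwise, set
$$U=\frac{\ell'}{p+1-\ell'}\in(0,\infty],\qquad V=\frac b{q+1-b}.$$
For $p\ge\ell'$, ratios of binomial coefficients give $[uR]=U[R]$, $[vR]=V[R]$ and $[uvR]=UV[R]$. Therefore
$$[\mu_iR]=\chi_i(U,V)\,[\lambda_iR].\tag{9}$$
For $p+1=\ell'$, we have $[R]=[vR]=0$ and $[uvR]=V[uR]$. Thus (9) still holds, with $\chi_i(\infty,V)$ understood as a limit.

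Taking $\omega=t\xi_i$ in (5), with the convention $\infty\cdot0=0$, yields
$$\chi_i(U,V)\le\Big(\sigma_i\big(t^2+U(1-t)^2\big)+(1-\sigma_i)t^2(1+V)\Big)\xi_i^2-2t\xi_i\eta_i .$$
Moreover, $t^2(1+V)\le Ct$ for $0\le t\le t_{q+1}$. If $\sigma_i=0$, the choice $t=t_{q+1}$ proves (8).

Let now $\sigma_i>0$. Then $XR$ occurs in $\Phi$, so $N\le q\le a$ and $p+1\le\rho$. A sufficient condition for (8) is
$$t^2+U(1-t)^2\le Ct\qquad\text{for all }t\in[t_q,1],\tag{10}$$
since it gives $\chi_i(U,V)\le t\Gamma_i$ for both $t=t_q$ and $t=t_{q+1}$. Condition (10) is trivial if $t_q=1$. Otherwise, by convexity, it suffices to check it at $t_q$. There are three cases.

*Case 1: $\ell'<\ell$.* Here $N\le\rho\le\ell-1$, so Lemma 1 gives $h_\ell(N)\ge0$. This means that $t_{N+b}=1$. Since $q\ge a+N-\rho>N+b$, we get $t_q=1$.

*Case 2: $\ell'=\ell$ and $q<a$.* Put $\nu=q-b\in[\ell-r,\ell-1]$. Then $N-\nu=p+1-\ell\ge0$ and $U=\ell/(N-\nu)$. With $\varsigma=\sqrt{\nu(N-\nu)b/\ell}$, Lemma 1 gives $C(\nu+\varsigma)\ge q$. If $t_q<1$, then $t_q=C\nu/q\ge\nu/(\nu+\varsigma)$. Hence $\varsigma>0$ and $1-t_q\le t_q\varsigma/\nu$, so
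$$t_q^2+U(1-t_q)^2\le t_q^2(1+b/\nu)=Ct_q .$$

*Case 3: $\ell'=\ell$ and $q=a$.* We prove (8) directly. The monomial $YR$ cannot occur in $\Phi$, so $\sigma_i=1$. Also $p+1=N$. With $\vartheta=\ell/N\le1$ and $t=t_a$, we have
$$\chi_i(U,V)-t\Gamma_i=-(Ct-\vartheta)\xi_i^2+2(t-\vartheta)\xi_i\eta_i-(1-\vartheta)\eta_i^2 .$$
This is at most $r\eta_i^2$ provided that $(t-\vartheta)^2\le r(Ct-\vartheta)$. The latter inequality is clear if $t\ge\vartheta$. If $t<\vartheta$, then $t=C\ell/a$, and it follows from
$$\vartheta-t\le\frac{\vartheta r}{a},\qquad Ct-\vartheta=\vartheta\,\frac{r(a-k)}{a(k-r)}\ge\frac{\vartheta r}{a^2}.$$
This completes the proof of (8).

**Step 4: averaging.** Multiply (8) by the coefficient of $R$ in $\Phi/\lambda_i$, and sum over $R$ and $i$. By (7) and $\Gamma<0$,
$$\sum_Z\Delta_Z\le\Gamma\sum_{q=N}^a\pi_qt_q[X^{a+N-q}Y^q]+r\beta[\Phi]\le\Big(\frac\Gamma a+r\beta\Big)\sum_Z\delta_Z,$$
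where $Z$ ranges over the sets with $|Z\cap D|=\ell'$ and $|Z\cap A|=b$. The weights $\delta_Z$ have positive sum, and $\Delta_Z\ge0$ when $\delta_Z=0$. By (6), there are such a set $Z$ with $\delta_Z>0$ and a vector $w\in H$ that satisfies (4) and $w_Z=\bar d_Z$.

We have $\|w_A\|_0\le\ell$, so $w$ is admissible if $\ell'=\ell$. Otherwise, $|Z\cap D|=\rho$ is the rank of the restriction map $H\to\mathbb R^D$. The coordinates in $Z\cap D$ are independent on $H$, so they determine all coordinates in $D$. Thus $w_D=d_D$, and $w$ is again admissible. ∎

We can now compare exchanges with the full step.

**Proposition 3.** *For all $k\ge m$, $L>0$, $x\in\Omega$ and $J\in\mathcal J(x)$,*
$$\theta_L(x)\le\theta_L^k(x,J)\le\frac1{ms}\,\theta_{C_kL}(x).$$
*In particular, if $\theta_L^k(x,J)=0$ for one $J\in\mathcal J(x)$, then $x$ is $C_kL$-stationary.*

*Proof.* The first inequality is immediate. For the second, assume that $\theta:=\theta_{CL}(x)<0$, and let $d$ attain this value. Write $G=G(x)$ and $\varphi=\max_j(Gd)_j<0$. Choose $J'\in\mathcal J(x+d)$ and put
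$$D=J\setminus J',\qquad A=J'\setminus J,\qquad K=J\cap J',\qquad a=|A|=|D|\le s .$$
If $\|d_A\|_0\le k$, then $\theta_L^k(x,J)\le Q_L(x,d)\le\theta$ and we are done. Otherwise, $a>k$ and $\hat d:=d_{D\cup A}\ne0$.

Extend each $w\in\mathbb R^{D\cup A}$ to a vector $\Lambda w\in\mathbb R^n$ by setting
$$(\Lambda w)_K=\frac{w^\top\hat d}{\|\hat d\|^2}\,d_K$$
and putting zeros outside $J\cup J'$. Then $\Lambda\hat d=d$. By the Cauchy–Schwarz inequality, $\|\Lambda w\|^2\le\kappa\|w\|^2$ with $\kappa=\|d\|^2/\|\hat d\|^2$.

The space $\{w\mid G\Lambda w\in\mathbb R\,Gd\}$ contains $\hat d$ and has codimension at most $r$. Inside it, choose a subspace $H\ni\hat d$ of codimension exactly $r$ in $\mathbb R^{D\cup A}$. On $H$ we have $G\Lambda w=\tau(w)Gd$ for a linear functional $\tau$ with $\tau(\hat d)=1$. Define $c\in H$ by $c^\top w=-\varphi\tau(w)/(L\kappa)$. Then
$$C\|\hat d\|^2-2c^\top\hat d=\frac{2\theta}{L\kappa}<0 .$$

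Let $w$ be given by Lemma 2 applied to $\hat d$. Since $\psi(w)<0$, we have $\tau(w)>0$. Therefore
$$Q_L(x,\Lambda w)=\tau(w)\varphi+\frac L2\|\Lambda w\|^2\le\frac{L\kappa}2\psi(w)\le\frac\theta{ma}\le\frac\theta{ms}.$$
Finally, $d_D=-x_D$. Thus, for some $\ell\le k$, the point $x+\Lambda w$ has at most $\ell$ nonzero entries outside $J$ and at least $\ell$ zero entries in $J$. Hence $\Lambda w$ is feasible in Definition 2. ∎

Together with (2), this gives a multi-objective counterpart of [2, Theorem 2.4].

**Corollary 1.** *Let Assumption 1 hold, $k\ge m$, $x\in\Omega$ and $J\in\mathcal J(x)$. If no $y\in\Omega$ with $\|y_{\bar J}\|_0\le k$ satisfies $F(y)<F(x)$, then $x$ is $C_k\bar L$-stationary.*

Neither the factor $C_k$ nor the threshold $k\ge m$ can be improved.

**Example 1.** Let $s\ge m$, $n=2s$, $x=(\mathbf 0_s,\mathbf 1_s)$ and $\gamma>0$. With $e_i$ the coordinate vectors, consider (3) with $\bar L=1$ and
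$$g_j=-\gamma s\,e_j\quad(j<m),\qquad g_m=-\gamma\sum_{i=m}^se_i .$$
Suppose that $x+d\in\Omega$ and $F(x+d)<F(x)$. Let $\ell$ be the number of nonzero entries among $d_1,\dots,d_s$. Then $d_1,\dots,d_{m-1}>0$ and $\ell\ge m$. At least $\ell$ of the last $s$ entries of $d$ equal $-1$, so
$$0>g_m^\top d+\tfrac12\|d\|^2\ge\tfrac12\big(\ell-\gamma^2(\ell-m+1)\big).$$
Hence $k$ exchanges cannot improve all the objectives if $k<m$, whatever $\gamma$ is. The same holds if $k\ge m$ and $\gamma=C_k$.

On the other hand, $d=(\mathbf 1_s,-\mathbf 1_s)$ gives $Q_L(x,d)=Ls-\gamma(s-m+1)$. For every $L<\gamma$, the point $x$ therefore fails to be $L$-stationary once $s$ is large.

**Remark 1.** The experiments in [7] have $m=2$ and $L=1.1\bar L$. In that setting six exchanges always suffice in Corollary 1, while five do not.

## 4 Polynomial Algorithms for Sparse MOO Problems

By Example 1, a factor $1+\varepsilon$ requires on the order of $m/\varepsilon$ exchanges. Enumerating them puts $1/\varepsilon$ in the exponent of $n$. In this section, we avoid that cost by using a different family of supports.

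### 4.1 A Polynomial Family of Supports

The next result says that few supports reproduce exactly the first-order effect of every feasible move, at almost the same step length.

**Proposition 4.** *Given $x\in\Omega$, $G\in\mathbb R^{m\times n}$ and $\varepsilon\in(0,1]$, one can construct in $(n/\varepsilon)^{O(m)}$ arithmetic operations a family $\mathcal T$ of index sets, each of size at most $s$, with the following property. For every $d$ with $x+d\in\Omega$, there are $T\in\mathcal T$ and $d'$ such that*
$$S_1(x+d')\subseteq T,\qquad Gd'=Gd,\qquad \|d'\|^2\le(1+\varepsilon)\|d\|^2 .$$

*Proof.* Let $M=\lceil15n^2/\varepsilon\rceil$. We denote by $G_i$ the columns of $G$ and by $\langle\cdot\rangle$ componentwise rounding toward zero to an integer.

**Construction.** Consider each index set $B$, possibly empty, whose columns are linearly independent. Let $E$ be the set of indices $i$ such that $G_i=G_B\alpha_i$ for some $\alpha_i$ with $\|\alpha_i\|_\infty\le1$.

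For $h>0$, let $\zeta(h)$ be $\langle-x/h\rangle$ with its entries clipped to $[-M-1,M+1]$. This vector changes only at the values $h=|x_i|/l$ with $1\le l\le M+1$. We can therefore list its at most $n(M+1)+1$ possible values.

For each $B$ and each such value $\zeta$, call a pair $(T,z)$ *valid* if
$$B\subseteq T\subseteq E,\qquad|T|\le s,\qquad z\in\{-M,\dots,M\}^E,\qquad z_{E\setminus T}=\zeta_{E\setminus T}.$$
Its *signature* is $\sum_{i\in E}\langle z_i\alpha_i\rangle\in\{-nM,\dots,nM\}^B$. For every attainable signature, store one valid pair that minimizes $\|z\|^2$. The family $\mathcal T$ consists of all stored sets $T$, together with $S_1(x)$.

The pairs are found by dynamic programming over the indices of $E$. A state records the number of indices placed in $T$ and the partial signature. Each stage has at most $(s+1)(2nM+1)^m$ states, with at most $2M+2$ transitions per state. There are at most $(n+1)^m$ sets $B$, which gives the stated cost.

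**Correctness.** The case $d=0$ is covered by $S_1(x)$. Let $d\ne0$ and $S=S_1(x+d)$. Choose $B\subseteq S$ indexing a maximum-volume basis of the span of $G_S$. By Cramer's rule, $S\subseteq E$.

Take $h=\|d\|/M$ and $z^*=\langle d_E/h\rangle$. The pair $(S,z^*)$ is valid for $B$ and $\zeta(h)$. Let $(T,z)$ be the stored pair with the same signature. Then $h\|z\|\le h\|z^*\|\le\|d_E\|$.

Define $\tilde d_i=hz_i$ for $i\in T$ and $\tilde d_i=-x_i$ otherwise. Outside $E$ we have $\tilde d_i=d_i$. On $E$, both $|\tilde d_i-hz_i|$ and $|d_i-hz^*_i|$ are at most $h$. It follows that $\|\tilde d\|\le\|d\|+h\sqrt n$ and
$$G(d-\tilde d)=G_B\,\omega,\qquad \omega=\sum_{i\in E}(d_i-\tilde d_i)\alpha_i .$$
In the maximum norm, $d_i\alpha_i$ is within $2h$ of $h\langle z_i^*\alpha_i\rangle$, and $\tilde d_i\alpha_i$ is within $2h$ of $h\langle z_i\alpha_i\rangle$. Since the signatures agree, $\|\omega\|_\infty\le4nh$.

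Obtain $d'$ from $\tilde d$ by adding $\omega$ to the entries in $B\subseteq T$. Then $Gd'=Gd$, $S_1(x+d')\subseteq T$ and
$$\|d'\|\le\|d\|+5n^2h\le(1+\varepsilon/3)\|d\| .$$
As $(1+\varepsilon/3)^2\le1+\varepsilon$, the claim follows. ∎

We write $\mathcal T_\varepsilon(x)$ for the family obtained with $G=G(x)$.

**Corollary 2.** *Let $d$ minimize $Q_L(x,\cdot)$ subject to $S_1(x+d)\subseteq T$ for some $T\in\mathcal T_\varepsilon(x)$. Then*
$$\theta_L(x)\le Q_L(x,d)\le\theta_{(1+\varepsilon)L}(x).$$
*For rational data of size $I$, such a $d$ can be computed in time $(n/\varepsilon)^{O(m)}\mathrm{poly}(I)$.*

*Proof.* The first inequality holds by feasibility. For the second, apply Proposition 4 to a direction attaining $\theta_{(1+\varepsilon)L}(x)$. The numbers in the construction have polynomial size, and each $T$ requires one convex quadratic program. ∎

The sign of $Q_L(x,d)$ solves the task of Proposition 2. Under ETH, the exponent in Corollary 2 is thus optimal up to a constant factor.

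### 4.2 Hard Thresholding with Polynomial Steps

The first method replaces the mixed-integer step of `MOIHT` with the step of Corollary 2.

> **Algorithm 1**
>
> Input: $x_0\in\Omega$ and $L>\bar L$. Set $\varepsilon=\min\{1,L/\bar L-1\}$.
>
> For $t=0,1,\dots$:
>
> 1. Compute $\mathcal T_\varepsilon(x_t)$.
> 2. Find $d_t$ minimizing $Q_{\bar L}(x_t,\cdot)$ over these supports, and let $\vartheta_t$ be the minimum value.
> 3. Set $x_{t+1}=x_t+d_t$.

**Proposition 5.** *Under Assumptions 1 and 2, the sequence $\{x_t\}$ is feasible and satisfies*
$$F(x_{t+1})\le F(x_t)+\theta_L(x_t)\mathbf 1_m .$$
*It has cluster points, and all of them are $L$-stationary. Moreover, for $\delta>0$, the test $\vartheta_t\ge-\delta$ certifies $\theta_L(x_t)\ge-\delta$ and is met for some $t\le\Delta/\delta$, where*
$$\Delta=f_1(x_0)-\min\{f_1(x)\mid x\in\Omega,\ F(x)\le F(x_0)\}.$$

*Proof.* Feasibility holds by construction. Corollary 2 gives $\vartheta_t\le\theta_L(x_t)\le0$, and (2) gives $F(x_{t+1})\le F(x_t)+\vartheta_t\mathbf 1_m$. Hence the iterates stay in a compact level set and $\sum_t|\vartheta_t|\le\Delta$. This proves the iteration bound and shows that $\vartheta_t\to0$.

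For every $y\in\Omega$, we have $Q_L(x_t,y-x_t)\ge\vartheta_t$. Along a subsequence converging to $\bar x$, we obtain $Q_L(\bar x,y-\bar x)\ge0$. Thus $\theta_L(\bar x)=0$. ∎

**Remark 2.** With $\varepsilon_t=1/(t+1)$ in place of $\varepsilon$, the same proof gives $\bar L$-stationary cluster points. If one uses the step attaining $\theta^k_{\bar L}(x_t,J_t)$ instead, with $k\ge m$ and any $J_t\in\mathcal J(x_t)$, Proposition 3 gives $C_k\bar L$-stationary cluster points.

### 4.3 Front Approximation

The family $\mathcal T_\varepsilon(x)$ preserves the effect of a step on each objective, so it also covers moves that trade one objective against another. This yields a front method that can change supports throughout its run. We use a grid in the objective space, as in [16].

Fix a reference vector $z^0\ge F(x_0)$. Let $R$ be such that $F(x)\ge z^0-R\mathbf 1_m$ whenever $x\in\Omega$ and $F(x)\le z^0$. Given $\delta>0$, put
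$$\mathcal Z=z^0-\delta\{0,1,\dots,\lfloor R/\delta\rfloor\}^m .$$
We say that a set $X$ *attains* $z$ if $F(x)\le z$ for some $x\in X$.

> **Algorithm 2**
>
> Input: $x_0\in\Omega$, $L>\bar L$ and $\mathcal Z$. Set $X=\{x_0\}$ and $\varepsilon=\min\{1,L/\bar L-1\}$.
>
> 1. Look for $x\in X$, $T\in\mathcal T_\varepsilon(x)$, a point $z\in\mathcal Z$ not attained by $X$, and $d$ with $S_1(x+d)\subseteq T$ and $U_{\bar L}(x,d)\le z$.
> 2. If they exist, add $x+d$ to $X$ and go to Step 1.
> 3. Return the nondominated points of $X$.

For each triple $(x,T,z)$, Step 1 is decided by minimizing $\max_j(U_{\bar L}(x,d)-z)_j$, which is a convex quadratic program.

**Proposition 6.** *Under Assumptions 1 and 2, Algorithm 2 stops after at most $(R/\delta+1)^m$ insertions. Let $X$ be its output. For every $x\in X$ and every $d$ with $x+d\in\Omega$ and $U_L(x,d)\le z^0$, some $x'\in X$ satisfies*
$$F(x')\le U_L(x,d)+\delta\mathbf 1_m .$$
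*In particular, $\theta_L(x)\ge-\delta$ for all $x\in X$.*

*Proof.* By (2), each insertion attains a new grid point. This proves the bound and shows that $F\le z^0$ on $X$.

For $x$ and $d$ as in the statement, (2) gives $z^0-R\mathbf 1_m\le F(x+d)\le U_L(x,d)\le z^0$. Round $U_L(x,d)$ up to a point $z\in\mathcal Z$. By Proposition 4, some $d'$ with $S_1(x+d')\subseteq T\in\mathcal T_\varepsilon(x)$ satisfies
$$U_{\bar L}(x,d')\le U_L(x,d)\le z.$$
Hence $z$ is attained at termination, and it remains attained after dominated points are removed. Since $z\le U_L(x,d)+\delta\mathbf 1_m$, the required $x'$ exists.

Finally, if $\theta_L(x)<-\delta$, a solution of (1) would give $x'\in X$ with $F(x')<F(x)$. This contradicts Step 3. ∎

## 5 Conclusions

In this paper, we asked whether hard thresholding with several objectives requires integer programming. The exact step is NP-hard already for two objectives. For fixed $m$, however, the slack in $L$ that `MOIHT` assumes is enough to obtain its stationarity guarantee with polynomial-time steps, and the exponent is of optimal order under ETH. We also showed that the worst-case loss of a search over $k\ge m$ exchanges is exactly $\sqrt{k/(k-m+1)}$.

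These results are theoretical. The polynomials in Section 4 have high degree, and we have not compared the methods numerically with mixed-integer solvers. A natural next question is whether the approximate step for two objectives can be computed in nearly linear time.

## Appendix A: Proof of Lemma 1

Put $\alpha=C-1>0$. Each $h_\ell$ is concave, and $h_k(k-r)=\alpha(k-r)>0$. If $\alpha N\ge a-k$, then $h_k(N)\ge0$ and $\ell=k$ works.

Assume therefore that $\alpha N<a-k$, that is, $k-r<(1-\alpha)N$. Then $\alpha<1$. Since $r=\alpha(2+\alpha)(k-r)$,
$$z:=\frac rN<\alpha(2+\alpha)(1-\alpha)\le\frac{\alpha(2-\alpha/2)}{1+3\alpha^2/2}.\tag{A1}$$
The last inequality is equivalent to $1-4\alpha+3\alpha^2+3\alpha^3\ge0$. This polynomial equals
$$\left(1-\tfrac52\alpha\right)^2+\alpha\left(1-\tfrac{13}4\alpha+3\alpha^2\right),$$
and the last quadratic has negative discriminant. From (A1),
$$\frac ra=\frac z{1+z}\le\frac{2\alpha-\alpha^2/2}{C^2}=\frac25-\frac52\Big(\frac1C-\frac35\Big)^2.\tag{A2}$$

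Let $\lambda=3a/5$. By (A2), we have $r<\lambda\le N$ and
$$h_\lambda(\lambda)=aC\left(\frac35+\sqrt{\frac25\Big(\frac25-\frac ra\Big)}\right)-a\ge0 .$$
Next, let $w=\sqrt{1-r/\lambda}$, which exceeds $1/2$ by (A2). Using (A1),
$$h_\lambda(\lambda-r)=N\Big(\alpha-\frac{2Cz}{3(1+w)}\Big)\ge N\alpha\Big(1-\frac49(2+\alpha)(1-\alpha^2)\Big)\ge0,$$
because $(2+\alpha)(1-\alpha^2)\le2+\alpha-2\alpha^2\le17/8$. By concavity, $h_\lambda\ge0$ on $[\lambda-r,\lambda]$.

Suppose that $k\le\lambda$. The function
$$\ell\mapsto h_\ell(\ell)=C\Big(\ell+\sqrt{(N-\ell)(a-\ell)}\Big)-a$$
is nonincreasing on $(r,N]$, since its derivative is nonpositive by the arithmetic-geometric mean inequality. Thus $h_k(k)\ge0$, and $\ell=k$ works by concavity.

If $k>\lambda$, take $\ell=\lceil\lambda\rceil\le k$, so that $[\ell-r,\ell-1]\subseteq[\lambda-r,\lambda]$. Put $\rho=(a-\ell)/(a-\lambda)\in(0,1]$. Since $\ell\ge\lambda\ge a/2$, we have $\ell(a-\ell)\le\lambda(a-\lambda)$, and hence
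$$\frac{a-\ell}\ell\ge\rho^2\,\frac{a-\lambda}\lambda .$$
It follows that $h_\ell(\nu)\ge\rho\,h_\lambda(\nu)\ge0$ for all $\nu\in[\ell-r,\ell-1]$. ∎
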